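# Adaptive Covering Algorithms Are Polynomial-Time Approximation Schemes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Adaptive covering algorithms fit n shapes to an unknown region using labeled examples. Their theory has been local, and the underlying problem is NP-hard. This paper shows that two such algorithms come within εn of the globally best cover, for every measurable target, in any fixed dimension, and with no extra shapes. The first is a coordinatewise form of the Kiefer–Wolfowitz covering algorithm of Bucklew and Sethares. It succeeds in polynomial time from every initial condition if its labels are sufficiently noisy, whereas with clean labels it can be trapped forever. The second is a death and resurrection scheme of the kind whose analysis they left open. It handles general parameterized shapes and, at fixed density, needs a number of examples linear in n, which is optimal. Both results follow from one inequality: a distribution of covers that is nearly in equilibrium for moves of a single shape has nearly minimal cost.**

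## I. Introduction

A basic task in pattern recognition and image representation is the following:

> Given labeled sample points from an unknown region, place n simple shapes so that together they match the region as well as possible.

Bucklew and Sethares [1] approached this *covering problem* with adaptive covering algorithms (ACAs). These store only the current shapes and correct them after each example. They showed that for small stepsizes an ACA follows an ordinary differential equation (ODE), so that a good cover is retained when the ODE is stable there.

That analysis does not say whether a good cover is ever found. The conclusion of [1] names local minima as a major open task. It reports that letting unproductive shapes die and be resurrected works in simulation but is hard to analyze. It also asks for a treatment of grey scale targets.

This paper gives a global theory. Let the shapes have size of order one, and let the image have volume $V$. For each fixed $\varepsilon$, we show that two ACAs reach cost within $O(\varepsilon n)$ of the optimum in time polynomial in $V$. When $V/n$ is bounded, the degree of the polynomial does not depend on $\varepsilon$. The target is an arbitrary grey scale image. It need not be smooth, separated into pieces, or exactly coverable.

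It has long been known that noise can make a recursive algorithm converge to a global minimum [2], and that the algorithm's own noise can serve this purpose [3]. Annealed birth and death of shapes is used for object extraction in [4]. These results are asymptotic. General finite-time bounds such as [5] pass through mixing, and can be exponential in the number of parameters.

A second line of work removes the local minima by changing the problem. Global convergence of birth–death methods is proved in [6] for a mean-field limit, and in [7] for weighted particles whose number may vary. Sums of bumps are treated in [8] for concave targets, with the number of bumps tending to infinity first. The results of [9] need extra components and a separated Gaussian mixture, and those of [10] need one dimension and free weights. In our setting the number of shapes and their unit weights are fixed, and bad local minima really exist.

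Approximation schemes for geometric covering are known when the instance is given explicitly. They use shifted grids [11] or searches over exchanges of many shapes [12], [13]. What is new here is that the ACAs achieve such a guarantee while knowing nothing of grids or exchanges, and while moving one shape at a time. The closest guarantees of this type that we know are for simulated annealing on matchings [14] and spanning trees [15], both of which are problems solvable in polynomial time.

The proof borrows two ideas. One is the shifted grid of [11]. The other is that small entropy production forces local equilibrium long before mixing. This goes back to [16] and [17], and appears in algorithmic form in [18] and [19].

Local equilibrium in each block of a grid is not enough, because the number of shapes is conserved. Every block could be arranged optimally while the shapes are badly divided among blocks. We overcome this by proving equilibrium in a *random union of distant blocks*, in which the current cover and the best cover use almost the same number of shapes.

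Section II defines the algorithms and Section III states the results. Section IV gives examples showing what cannot be improved, and Section V concludes. The proofs are in the Appendix.

## II. The Candidate Algorithms

To avoid a special rule at the edges, let the image be the torus $\Lambda=(\mathbb R/L\mathbb Z)^r$, with volume $V=L^r$. Distances between points or parameters are in the maximum norm. The target is a function $f:\Lambda\to[0,1]$; a target region $T$ corresponds to its indicator $f=I_T$.

A shape has parameter $a=(s,v)\in\Omega=\Lambda\times[0,1]^m$. Here $s$ is the center, and $v$ describes features such as size and orientation. Its kernel is $K_a(x)=I_{S_v}(x-s)$. For a cover $w=(a_1,\dots,a_n)$, put

$$N_w=\sum_{i=1}^nK_{a_i},\qquad J(w)=\int_\Lambda(f-N_w)^2\,dx,\qquad J^*=\min_{\Omega^n}J. \tag{1}$$

This is $V$ times the cost (7) of [1]. We assume the following.

A1) There are $c,c_1>0$ such that $[-c,c]^r\subset S_v\subset[-\frac12,\frac12]^r$ and $\|K_a-K_{a'}\|_1\le c_1|a-a'|$.

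A2) $L\ge2$, $1\le n\le V$, and $f$ is measurable.

A3) Given a sample point $X$ and everything drawn earlier, its label $Y$ has mean $f(X)$.

A1 admits rectangles, ellipses and polygons of variable orientation and of sizes in a fixed range. Both algorithms saturate the count $N_w$ at a constant level $M$, defined by

$$M_0=\lceil4c^{-r}\rceil,\qquad \kappa=\lceil1/c\rceil^r,\qquad M=\kappa M_0 .$$

### A. The Kiefer–Wolfowitz Algorithm

Here the shapes are translates of one axis-parallel box, scaled to be the unit cube. Thus $m=0$ and $c=1/2$. A coordinate $\alpha=(i,j)$ consists of a box $i$ and an axis $j$. Define

$$\xi_\alpha=K_{s_i+\sqrt\mu\,e_j}-K_{s_i-\sqrt\mu\,e_j}.$$

At time $k$, draw $\alpha$ and $X_k\in\Lambda$ independently and uniformly. Change only that coordinate:

$$W_{k+1,\alpha}=W_{k,\alpha}+\frac{\gamma\sqrt\mu}{2}\,\big[Y_k-\min(N_{W_k}(X_k),M)\big]\,\xi_\alpha(X_k). \tag{2}$$

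This is the $\mu$-dependent algorithm of [1, Sec. IV-E] for $n$ boxes, with two changes: the count saturates, and each example updates one coordinate. Some change like the second is needed for a result valid from every start, since coincident boxes never separate under simultaneous updates.

### B. Death and Resurrection

Here the shapes are any family satisfying A1. Suppose $|Y|\le y_0$, put $B=2(M+y_0)$, and fix $\beta>0$. One step is as follows.

1) Choose a shape $i$ uniformly. Draw a Poisson number of sample points, with mean $2B\beta$, uniformly from the unit cube centered at $s_i$.

2) Give each example $(X,Y)$ the score
$$e=K_{a_i}(X)\big[2Y-\min(N_w(X),M)-\min(N_w(X)-1,M)\big]. \tag{3}$$
Independently, each example reprieves the shape with probability $(1+e/B)/2$.

3) If there is no reprieve, the shape dies and is resurrected at a uniform point of $\Omega$.

A shape is therefore most likely to survive when it captures target points that no other shape covers.

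## III. Global Performance Analysis

Fix $\varepsilon\in(0,\frac12]$ and define

$$\beta=\frac1\varepsilon\log\frac{V}{n\varepsilon},\qquad \Gamma=\Big(\frac V{n\varepsilon}\Big)^{\varepsilon^{-r-3}}. \tag{4}$$

Both depend on the size of the problem only through $V/n$. The constants $C$ and $C_1$ depend only on $r,m,c,c_1$ and, in Theorem 2, on $y_0$. The value of $C$ may change from line to line.

The guarantee we seek is

$$\frac1t\sum_{k=0}^{t-1}E\,J(W_k)\le J^*+C\varepsilon n. \tag{5}$$

**Theorem 1:** Assume A2 and A3. Suppose that the label error $Y-f(X)$ has conditional variance $\sigma^2$ and absolute value at most $2\sigma$. There is a constant $C_1$ such that, if

$$\mu\le(\Gamma^{C_1}V)^{-14},\qquad\sigma\ge\mu^{-5},\qquad\gamma\sqrt\mu\,\sigma^2=1/\beta, \tag{6}$$

then algorithm (2) satisfies (5) for every target, every initial condition, and every $t\ge\sigma^2\mu^{-3}$.

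**Theorem 2:** Assume A1–A3 and $|Y|\le y_0$. Start the resurrection algorithm from independent uniform shapes, with $\beta$ as in (4). There is a constant $C_1$ such that (5) holds for every target and every $t\ge\Gamma^{C_1}n$.

Both theorems rest on an inequality that involves no dynamics. Define the saturated energy

$$H(w)=\int_\Lambda\big[N_w^2-(N_w-M)_+^2-2fN_w\big]dx. \tag{7}$$

Let $\lambda$ be the uniform law on $\Omega$, and let $\pi$ be the probability law proportional to $e^{-\beta H}\lambda^n$. Write $\pi_i$ for conditional expectation under $\pi$ given all shapes but the $i$th. For a law $\rho\ll\pi$, put

$$\phi=\sqrt{d\rho/d\pi},\qquad \mathcal E_i=\int(\phi-\pi_i\phi)^2d\pi,\qquad\mathcal E(\rho)=\sum_i\mathcal E_i .$$

Thus $\mathcal E$ measures how far $\rho$ is from equilibrium one shape at a time. Finally, let $d_i(w)$ be the number of other centers within distance $c$ of $s_i$.

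**Theorem 3:** Under A1 and A2, for every $\rho\ll\pi$ and every $z\ge1$,

$$E_\rho J\le J^*+C\varepsilon n+(\Gamma^C+Cz)\,\mathcal E(\rho)+C\sum_iE_\rho\big[d_i\,1\{d_i>z\}\big]. \tag{8}$$

The last term vanishes for $z=n$.

*Remarks*

1) Since $J-J^*\ge0$, Markov's inequality turns (5) into a probability bound for the cover at a uniformly chosen time. In Theorem 1 the start is arbitrary, so (5) also holds on every later window of $t$ steps.

2) Theorem 3 does not assert that $\rho$ is close to $\pi$. No mixing time is estimated anywhere in this paper.

3) The product $\gamma\sqrt\mu\,\sigma^2$ acts as a temperature. The ODE limit of [1] discards the martingale part of the update. The tuning (6) retains that part on the time scale of the drift.

4) With the extreme choices in (6), Theorem 1 uses $(\Gamma^{C_1}V)^{182}$ examples. The exponent has not been optimized, and (6) is not a practical tuning. Theorem 2 uses an expected $2B\beta$ examples per step, hence $\Gamma^Cn$ in all.

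## IV. Examples and Limitations

### A. Misclassified Labels

Let $f=I_T$, and let each binary label be flipped independently with probability $p\in[\frac15,\frac12)$. If $\tilde Y$ is the observed label, then $Y=(\tilde Y-p)/(1-2p)$ satisfies the label assumptions of Theorem 1, with

$$\sigma^2=\frac{p(1-p)}{(1-2p)^2}.$$

Condition (6) asks that $\frac12-p$ be polynomially small. A user with cleaner data can arrange this by flipping labels deliberately. Theorem 2 applies, with the same correction, for any fixed known $p\in[0,\frac12)$.

### B. Clean Labels Can Trap the Algorithm

Take $2n$ unit cubes at mutual distance at least one, and fix $\omega\in[\sqrt\mu,\frac14]$. Let $T$ consist of $n$ of the cubes, together with the inner frames of width $\omega$ of the other $n$. Start one box on each frame and use exact labels.

The error in (2) vanishes almost everywhere on the support of every $\xi_\alpha$. No box ever moves, whatever the gain. Moving the boxes to the solid cubes would lower the cost by $2(1-2\omega)^rn$. The noise in Theorem 1 therefore cannot be dropped.

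### C. Order n Examples Are Necessary

Take $n$ pairs of disjoint unit cubes, with $V=O(n)$. Put one cube of each pair into $T$ by a fair coin toss, so that $J^*=0$.

Each example reveals at most one coin, even if the sample points are chosen adaptively. After $n/2$ examples, $I_T$ still has conditional variance $1/4$ on a set of volume at least $n$. Every method then has $EJ\ge n/4$. So the linear order in Theorem 2 is optimal.

### D. The Dependence on ε Cannot Be Polynomial

Let $r=2$, and let $T$ be a union of cells of the half-integer grid. Deciding whether $n$ axis-parallel unit squares pack into such a region is NP-complete [20]. Since $y^2\ge y$ for integers, $J\ge|T|-n$, with equality exactly for packings.

Round all centers to the half-integer grid, using one independent uniform threshold for each axis. This preserves the expected overlap of two squares, and of a square with a grid cell. It therefore preserves $J$ in expectation, so $J^*$ is attained on the grid. If there is no packing, it follows that $J^*\ge|T|-n+\frac14$.

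Hence no algorithm achieves error $\varepsilon n$ in time polynomial in both $V$ and $1/\varepsilon$, unless NP = RP.

## V. Conclusion

Local minima do not prevent adaptive covering algorithms from finding nearly optimal covers. Label noise is enough for the Kiefer–Wolfowitz recursion to do so in polynomial time. Resurrection does so for general shapes with the optimal order of examples. Both results include grey scale targets.

Several questions remain. We have not treated simultaneous updates in (2), the unsaturated error, or shapes whose sizes range over many scales. The least label noise for which Theorem 1 holds is also unknown.

## Appendix

We use three standard facts.

F1) Under a product law, $\operatorname{Var}g\le\sum_iE(g-g_i)^2$ for any functions $g_i$ not depending on the $i$th variable. This is the Efron–Stein inequality.

F2) A law on $\Lambda$ whose density has ratio of supremum to infimum at most $b$ satisfies $\operatorname{Var}g\le bL^2E|\nabla g|^2$. This is the Poincaré inequality with a bounded perturbation. Gradients are measured in the Euclidean norm.

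F3) Relative entropy, written KL, is convex and does not increase under a Markov kernel. It satisfies $\mathrm{KL}(p\,|\,q)\ge\int(\sqrt p-\sqrt q)^2$.

Formula (7) defines $H$ for any finite list of shapes, and $H$ is additive over lists with disjoint supports. With $N'=N_w-K_{a_i}$, the cost of inserting shape $i$ is

$$u_i(w):=H(w)-H(w\setminus a_i)=\int K_{a_i}\big[\min(N',M)+\min(N'+1,M)-2f\big]dx. \tag{9}$$

The bracket has absolute value at most $2M$. Inserting or deleting a shape therefore changes $H$ by at most $2M$. Moving a shape from $a$ to $a'$ changes it by at most $2Mc_1|a-a'|$.

Let $w^*$ minimize $H$ on $\Omega^n$, and put $H^*=H(w^*)$ and $n_0=\varepsilon^{-r-2}$. Note that

$$\Gamma=e^{\beta n_0}\ge\max(2,\ 1/\varepsilon,\ n_0,\ e^\beta).$$

**Lemma 1:** For any σ-field $\mathcal G$ and bounded $g\ge0$,

$$E_\rho g\le2E_\rho\big[E_\pi(g\mid\mathcal G)\big]+2\int g\,\big(\phi-E_\pi(\phi\mid\mathcal G)\big)^2d\pi .$$

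*Proof:* Let $\bar\phi=E_\pi(\phi\mid\mathcal G)$. Then $\phi^2\le2\bar\phi^2+2(\phi-\bar\phi)^2$ and $\bar\phi^2\le E_\pi(\phi^2\mid\mathcal G)$. Multiply by $g$ and integrate against $\pi$. □

Call shape $i$ *crowded* if $d_i\ge M_0$. Let $\mathrm{cr}(w)$ be the number of crowded shapes.

**Lemma 2:** We have $\mathrm{cr}(w^*)=0$ and $E_\rho\mathrm{cr}\le2\varepsilon n+2\mathcal E$. Moreover,

$$E_\rho\int(N_w-M)_+^2\,dx\le C\Big(\varepsilon n+z\mathcal E+\sum_iE_\rho[d_i1\{d_i>z\}]\Big). \tag{10}$$

*Proof:* Fix all shapes but the $i$th. By (9), the $\lambda$-average of $u_i$ is at most $2n/V+1\le3$.

If shape $i$ is crowded, choose $M_0$ of its neighbors. Each overlaps it in volume at least $c^r$, and the sum of their kernels is at most $\min(N',M)$. Hence $u_i\ge2M_0c^r-2\ge6$. A crowded shape can thus be moved so as to lower $H$, and so $\mathrm{cr}(w^*)=0$.

By Jensen's inequality, $\int e^{-\beta u_i}d\lambda\ge e^{-3\beta}$. The conditional density of $a_i$ under $\pi$, relative to $\lambda$, is therefore at most $e^{-3\beta}\le\varepsilon$ at crowded positions. The $\lambda$-average of $d_i$ is at most $(2c)^rn/V\le1$.

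It follows that $g=\min(d_i,z)1\{d_i\ge M_0\}$ has $\pi_ig\le\varepsilon$. Lemma 1 gives

$$E_\rho\big[\min(d_i,z)1\{d_i\ge M_0\}\big]\le2\varepsilon+2z\mathcal E_i. \tag{11}$$

Taking $z=1$ and summing gives the bound on $E_\rho\mathrm{cr}$.

Now suppose $N_w(x)>M$. Divide the unit cube about $x$ into $\kappa$ cubes of side at most $c$. One of them contains $l\ge N_w(x)/\kappa>M_0$ centers, each with $d_i\ge l-1\ge M_0$. Therefore

$$N_w(x)^2\le2\kappa^2l(l-1)\le2\kappa^2\sum_{i:\,|s_i-x|\le1/2}d_i1\{d_i\ge M_0\}.$$

Integrating over such $x$ and applying (11) proves (10). □

We next construct a random region $A$. If $L\ge2/\varepsilon$, partition $\Lambda$ into congruent cubic *blocks* with side in $[1/\varepsilon,2/\varepsilon]$, and translate the partition uniformly at random. Otherwise let $\Lambda$ be the only block. Select each block independently with probability

$$\theta=\min(1,n_0/n).$$

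Let $\chi_Q$ indicate that block $Q$ is selected, and let $A$ be the union of the selected blocks.

Let $n_A(w)$ be the number of centers in $A$. Let $\Delta_A(w)$ be the supremum of the decreases in $H$ obtainable by changing those shapes while keeping their centers in $A$. Shapes may pass between different blocks of $A$. By (9),

$$0\le\Delta_A\le4Mn_A .$$

Put $\bar n=2\theta n\le2n_0$. The next two lemmas bound $\Delta_A1\{n_A\le\bar n\}$ from above and from below.

**Lemma 3:** $E_AE_\rho\big[\Delta_A1\{n_A\le\bar n\}\big]\le\theta\,(C\varepsilon n+\Gamma^C\mathcal E)$.

*Proof:* Fix $A$. Let $\mathcal G$ be generated by the index set $S=\{i:s_i\in A\}$ and by the shapes with indices outside $S$. We work on the $\mathcal G$-measurable event $1\le n_A\le\bar n$, since $\Delta_A=0$ when $n_A=0$.

Let $\lambda_A$ be uniform on $(A\times[0,1]^m)^S$. Under $\pi$, given $\mathcal G$, the shapes in $S$ have density $e^{-\beta\Delta_A}/Z$ relative to $\lambda_A$.

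Take a minimizer of $\Delta_A$ in the closure of this domain. The configurations in which every shape is within $\varepsilon$ of its minimizing value have $\lambda_A$-measure at least $(\varepsilon^{r+m}/|A|)^{n_A}$. On them, $\Delta_A\le C\varepsilon n_A$. Nonnegativity of relative entropy now gives

$$E_\pi(\Delta_A\mid\mathcal G)\le-\frac{\log Z}\beta\le\bar n\Big(C\varepsilon+\frac1\beta\log\frac{1+|A|}{\varepsilon^{r+m}}\Big). \tag{12}$$

The conditional density lies between $e^{-4M\beta\bar n}$ and $e^{4M\beta\bar n}$. Pass to $\lambda_A$, apply F1 with $g_i=\pi_i\phi$, and pass back. This yields

$$\operatorname{Var}_\pi(\phi\mid\mathcal G)\le e^{8M\beta\bar n}\sum_{i\in S}E_\pi\big((\phi-\pi_i\phi)^2\mid\mathcal G\big).$$

By Lemma 1, $E_\rho[\Delta_A1\{n_A\le\bar n\}]$ is at most twice the right side of (12), plus

$$8M\bar n\,e^{8M\beta\bar n}\sum_i\int I_A(s_i)(\phi-\pi_i\phi)^2d\pi. \tag{13}$$

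Now average over $A$. Each point lies in $A$ with probability $\theta$, so (13) averages to at most $\theta\Gamma^C\mathcal E$. Also $E|A|=\theta V\le n_0V/n$. By Jensen's inequality and (4), the right side of (12) averages to at most $C\varepsilon\bar n=2C\theta\varepsilon n$. □

**Lemma 4:** For every $w\in\Omega^n$,

$$E_A\big[\Delta_A(w)1\{n_A(w)\le\bar n\}\big]\ge\theta\big(H(w)-H^*-C\varepsilon n-C\,\mathrm{cr}(w)\big).$$

*Proof:* We first control the number of shapes in $A$. A cube of side $c$ contains at most $M_0$ uncrowded centers, so a block contains at most $C\varepsilon^{-r}$ of them.

Write $n_A-\theta n=\sum_Q(\chi_Q-\theta)n_Q$, and split each block count $n_Q$ into uncrowded and crowded parts. Bound the first sum by its standard deviation and the second term by term:

$$E_A|n_A(w)-\theta n|\le\sqrt{C\theta(1-\theta)\varepsilon^{-r}n}+2\theta\,\mathrm{cr}(w)\le\theta\big(C\varepsilon n+2\,\mathrm{cr}(w)\big). \tag{14}$$

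The last step holds because either $\theta=1$ or $\theta n=\varepsilon^{-r-2}$.

Let $w^Q$ be the list of shapes centered in $Q$, and define $w^{A^c}$ likewise. Let $\partial_Q(w)$ count the centers in $Q$ that lie within distance one of another block. The random translation gives

$$E\sum_Q\partial_Q(w)\le2r\varepsilon n .$$

Every other shape centered in $Q$ is disjoint from all shapes centered outside $Q$. Deleting the counted shapes from the selected blocks and using additivity gives

$$\Big|H(w)-H(w^{A^c})-\sum_Q\chi_QH(w^Q)\Big|\le4M\sum_Q\chi_Q\partial_Q(w). \tag{15}$$

This holds for any finite list of shapes and any selection of blocks.

Now replace the shapes of $w$ in $A$ by those of $w^*$ in $A$. Restore the total of $n$ shapes by inserting or deleting shapes in $A$. Applying (15) before and after the replacement gives

$$\begin{aligned}\Delta_A(w)\ge{}&\sum_Q\chi_Q\big[H(w^Q)-H(w^{*Q})-4M\partial_Q(w)-4M\partial_Q(w^*)\big]\\&-2M\,|n_A(w)-n_A(w^*)|.\end{aligned}$$

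Averaging over the selection replaces each $\chi_Q$ by $\theta$. Apply (15) with every block selected to compare $\sum_QH(w^Q)$ with $H(w)$, and likewise for $w^*$. Then average over the translation, and use (14) for both $w$ and $w^*$. Since $\mathrm{cr}(w^*)=0$,

$$E_A\Delta_A(w)\ge\theta\big(H(w)-H^*-C\varepsilon n-C\,\mathrm{cr}(w)\big).$$

Finally, $\Delta_A1\{n_A>2\theta n\}\le8M|n_A-\theta n|$. Another use of (14) completes the proof. □

*Proof of Theorem 3:* Integrate Lemma 4 against $\rho$, compare with Lemma 3, and divide by $\theta$. With the bound on $E_\rho\mathrm{cr}$ from Lemma 2, this gives

$$E_\rho H\le H^*+C\varepsilon n+\Gamma^C\mathcal E .$$

We have $J=\int f^2+H+\int(N_w-M)_+^2$, and hence $J^*\ge\int f^2+H^*$. Adding (10) proves (8). □

*Proof of Theorem 1:* Put

$$P=\mu^{-1/14},\quad h=\sqrt\mu=P^{-7},\quad\delta=P^{-11},\quad\eta=\frac{\gamma h}2=\frac1{2\beta\sigma^2},\quad D=rn .$$

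Then $P\ge\Gamma^{C_1}V$, $\sigma\ge P^{70}$ and $t\ge\sigma^2P^{42}$. Each of $n,L,V,\beta$ is at most $P$. The constants $C$ below do not depend on $C_1$, so we may take $P$ larger than any of them.

Let $f_h$ be the average of the translates of $f$ over $[-h,h]^r$. In this proof, $H$ and $\pi$ are formed with the target $f_h$.

*Step 1: The drift.* Define

$$b_\alpha(w)=\frac1h\int\big[f-\min(N_w,M)\big]\xi_\alpha\,dx .$$

For $\alpha=(i,j)$, let $F^\pm$ be the two faces of box $i$ normal to axis $j$. The function $\xi_\alpha$ equals $\pm1$ on the slabs of thickness $2h$ centered on $F^\pm$, and is zero elsewhere. Hence $\int|\xi_\alpha|=4h$ and $|b_\alpha|\le4M$. By (9), also $|\partial_\alpha H|\le4M$ almost everywhere.

Moving one coordinate by $y$ changes $N_w$ and $\xi_\alpha$ by at most $4|y|$ in $L^1$. Thus

$$|b_\alpha(w)-b_\alpha(w')|\le C\|w-w'\|_1/h. \tag{16}$$

Let $\mathcal B_\alpha$ be the set of covers in which $s_{ij}-s_{lj}$ is within $h$ of $-1$, $0$ or $1$ modulo $L$, for some $l\ne i$. We claim that, almost everywhere,

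$$|b_\alpha+\partial_\alpha H|\le8rh+8M\,I_{\mathcal B_\alpha}. \tag{17}$$

On $\mathcal B_\alpha$ this follows from the bounds above. Off $\mathcal B_\alpha$, the count $N'$ of the other boxes is constant across the thickness of each slab. Half of each slab lies in box $i$. Therefore

$$\frac1h\int\min(N_w,M)\,\xi_\alpha\,dx=\Big(\int_{F^+}-\int_{F^-}\Big)\big[\min(N',M)+\min(N'+1,M)\big].$$

By (9), this is the derivative of the part of $H$ that does not involve the target.

For the other part, $2\partial_\alpha\int f_hN_w$ is the average of $h^{-1}\int f(x)\xi_\alpha(x-y)\,dx$ over $y\perp e_j$ with $|y|\le h$. For such $y$, $\|\xi_\alpha(\cdot-y)-\xi_\alpha\|_1\le8rh^2$. This proves (17).

*Step 2: Approximate stationarity.* Let $\nu$ be the average of the laws of $W_0,\dots,W_{t-1}$. Put

$$\mathcal L=b\cdot\nabla+\beta^{-1}\sum_\alpha\partial_\alpha^2 .$$

The bracket in (2) has conditional mean $R=f-\min(N_w,M)$ and conditional second moment $\sigma^2+R^2$. Its absolute value is at most $3\sigma$. For smooth $\psi$, Taylor's formula and $2\eta\sigma^2=1/\beta$ give

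$$E[\psi(W_{k+1})-\psi(W_k)\mid W_k]=\frac{\eta h}{DV}\big(\mathcal L\psi(W_k)+\zeta_k\big),$$

$$|\zeta_k|\le\sum_\alpha\big(2\eta M^2\|\partial_\alpha^2\psi\|_\infty+18\eta^2\sigma^3\|\partial_\alpha^3\psi\|_\infty\big).$$

Summing over $k<t$, we obtain

$$\Big|\int\mathcal L\psi\,d\nu\Big|\le\frac{2DV\|\psi\|_\infty}{\eta ht}+\frac{CD}\sigma\max_\alpha\big(\|\partial_\alpha^2\psi\|_\infty+\|\partial_\alpha^3\psi\|_\infty\big). \tag{18}$$

*Step 3: A bound on the Fisher information.* Let $W\sim\nu$ and $W'=W+\delta U$, where $U$ is an independent standard Gaussian vector. Let $\rho$ denote the law of $W'$ on $\Lambda^n$, and also its smooth positive Lebesgue density. Define

$$G=\log\rho+\beta H,\qquad\mathcal I=\int|\nabla G|^2\rho<\infty,\qquad\psi(w)=E\,G(w+\delta U).$$

The one-dimensional periodic Gaussian density lies between $e^{-L^2/\delta^2}$ and $1/\delta$. Hence

$$\|G\|_\infty\le DL^2/\delta^2+2M\beta n\le CP^{25}.$$

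Differentiating the Gaussian gives $\|\partial_\alpha^l\psi\|_\infty\le CP^{25+11l}$ for $0\le l\le3$. So (18) yields $|\int\mathcal L\psi\,d\nu|\le CP^{-7}$.

On the other hand, integration by parts gives

$$\sum_\alpha\int\partial_\alpha^2\psi\,d\nu=-\int\nabla G\cdot\nabla\rho=-\mathcal I+\beta\int\nabla G\cdot\nabla H\,\rho .$$

Consequently

$$\int\mathcal L\psi\,d\nu=-\mathcal I/\beta+E\big[\nabla G(W')\cdot(b(W)+\nabla H(W'))\big].$$

The Cauchy–Schwarz and Young inequalities now give

$$\mathcal I\le CP^{-6}+\beta^2\sum_\alpha E\big(b_\alpha(W)+\partial_\alpha H(W')\big)^2. \tag{19}$$

By (16) and (17), the sum is at most

$$C\Big(D^3\delta^2/h^2+Dh^2+\sum_\alpha\rho(\mathcal B_\alpha)\Big).$$

Each circle in direction $\alpha$ meets $\mathcal B_\alpha$ in length at most $6nh$. On that circle, $\sup\rho\le L^{-1}\int\rho+\int|\partial_\alpha\rho|$. Integrating over the other coordinates gives

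$$\rho(\mathcal B_\alpha)\le6nh\big(1+4M\beta+\sqrt{\mathcal I}\big).$$

Insert these bounds in (19), using $\sqrt{\mathcal I}\le1+\mathcal I$. The result is $\mathcal I\le CP^{-2}+CP^{-3}\mathcal I$. Hence $\mathcal I\le CP^{-2}$.

*Step 4: The cost.* By (9), the conditional density of one box under $\pi$ has ratio of supremum to infimum at most $e^{4M\beta}$. Since $\int|\nabla\phi|^2d\pi=\mathcal I/4$, F2 gives

$$\mathcal E(\rho)\le e^{4M\beta}L^2\mathcal I\le\Gamma^{C-2C_1}.$$

Apply Theorem 3 with $z=n$ and $C_1$ large. The expected excess cost of $W'$ over the optimum, for the target $f_h$, is at most $C\varepsilon n$.

Uniformly in $w$, $|\int(f-f_h)N_w|\le2rhn$. Returning to the target $f$ therefore changes the excess cost by at most $8rhn$. Finally, $J$ is $Cn$-Lipschitz in each coordinate, so replacing $W'$ by $W$ changes its mean by at most $CnD\delta$. Both errors are at most $C\varepsilon n$, which proves (5). □

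*Proof of Theorem 2:* By (9), the score (3) has mean $-u_i(w)$. The number of reprieves is thus Poisson with mean $\beta(B-u_i(w))$. The chosen shape dies with probability

$$q_i(w)=e^{-\beta(B-u_i(w))}\ge q_0:=e^{-2B\beta}.$$

The measure $\pi(dw)q_i(w)\lambda(da')$ is proportional to $e^{-\beta H(w\setminus a_i)}\lambda^n(dw)\lambda(da')$, which is symmetric in $a_i$ and $a'$. So the transition kernel $\mathsf P_i$ for a trial of shape $i$ preserves $\pi$.

The conditional density of $a_i$ under $\pi$, relative to $\lambda$, is at most $e^{4M\beta}\le1/q_0$. Hence

$$\mathsf P_i=q_0^2\,\pi_i+(1-q_0^2)\,\mathsf Q_i,$$

where $\mathsf Q_i$ is a Markov kernel preserving $\pi$. By F3,

$$\begin{aligned}\mathrm{KL}(\rho\,|\,\pi)-\mathrm{KL}(\rho\mathsf P_i\,|\,\pi)&\ge q_0^2\int\phi^2\log\frac{\phi^2}{\pi_i(\phi^2)}\,d\pi\\&\ge q_0^2\int\Big(\phi-\sqrt{\pi_i(\phi^2)}\Big)^2d\pi\ \ge\ q_0^2\,\mathcal E_i .\end{aligned}$$

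Let $\rho_k$ be the law of $W_k$. Initially, $\mathrm{KL}(\lambda^n|\pi)\le4M\beta n$. Averaging over $i$, using convexity, and summing over time gives

$$\frac1t\sum_{k<t}\mathcal E(\rho_k)\le\frac{4M\beta n^2}{q_0^2\,t}. \tag{20}$$

It remains to bound the last term of (8). Realize each step using an independent index, a proposal with law $\lambda$, and a uniform variable $U_k\in[0,1]$. The proposal is accepted if $U_k\le q_i(W_k)$. Call a trial *forced* if $U_k\le q_0$, and regard each initial shape as the proposal of a forced trial.

At any given time, shape $i$ equals one of the $l_i$ proposals made to it at or after its last forced trial. Which proposals these are depends only on the indices and the $U_k$. Different shapes have different proposals. Also $\Pr(l_i>j)\le(1-q_0)^j$, so $El_i^3\le6q_0^{-3}$.

Given the indices and the $U_k$, the proposed centers are independent and uniform. Each lies within $c$ of a given point with probability at most $1/V$. Expand $d_i^2$ as a sum over pairs of neighbors, take a union bound over their proposals, and apply Hölder's inequality. This gives

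$$E\,d_i(W_k)^2\le6q_0^{-3}\big(n/V+n^2/V^2\big)\le12q_0^{-3}.$$

Choose $z=12q_0^{-3}/\varepsilon\le\Gamma^C$. Then $E[d_i1\{d_i>z\}]\le\varepsilon$. Apply (8) to each $\rho_k$ and use (20):

$$\frac1t\sum_{k<t}EJ(W_k)\le J^*+C\varepsilon n+\Gamma^Cn^2/t .$$

For $t\ge\Gamma^{C_1}n$ and $C_1$ large, this is (5). □
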